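# On the Complexity of Multivariate Marginal Bounds in PERT Networks: Treewidth One Path at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a PERT network and explicit discrete distributions for subsets of its nonnegative activity durations, we study the largest expected project duration consistent with these marginals. Each start-to-end path defines a graph that records how it visits the subsets and how the subsets overlap. In two settings, we show that tractability is decided by the treewidth of these graphs taken one at a time, with no restriction on the treewidth of the network. For nonoverlapping marginals, the bound has a deterministic fully polynomial approximation scheme if the treewidths are bounded and no path visits a subset more than a bounded number of times. For overlapping marginals with a connected dependence graph of bounded degree, bounded treewidths give an exact polynomial-time algorithm. Conversely, unless FPT = W[1], no such scheme exists for any recursively enumerable class of visiting patterns with acyclic dependence graphs and unbounded treewidth. The approximation scheme expands a generating function in cumulants and sums the exponentially many resulting diagrams, each exactly once. Both algorithms extend to robust project crashing.

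*Subject classifications:* probability bounds; computational complexity; PERT.

## 1. Introduction

Dependence between activity durations is usually known only within groups. A contractor has records of its own activities, and a circuit designer has a joint delay model for each region of a chip. The critical path does not respect these groups: it may leave one and come back to it later. We ask when the worst-case expected length of this path can still be computed.

Let $\mathscr X$ be the set of incidence vectors of the $s$–$t$ paths in a directed acyclic graph. The project duration is

$$Z(\mathbf c)=\max\{\mathbf c'\mathbf x:\mathbf x\in\mathscr X\}.$$

Meilijson and Nadas (1979) found the tight upper bound on $\mathbb E[Z(\tilde{\mathbf c})]$ under univariate marginals. Doan and Natarajan (2012) extended it to nonoverlapping multivariate marginals. They obtained a polynomial-size linear program when each subset consists of the arcs entering one node, using the fact that a path contains at most one such arc. They also asked whether tight bounds can be computed in polynomial time for overlapping marginals.

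Doan et al. (2015) treated tree-structured overlaps for portfolio risk. Padmanabhan et al. (2021) used the incoming-arc partition with moment information. Altschuler and Boix-Adserà (2023) showed that multimarginal transport is polynomially equivalent to its dual separation problem. They solved it for several structured costs, including sums of local terms on one graph of bounded treewidth.

Our condition is that *each path separately* visits the subsets in a pattern of bounded treewidth. Different paths may need unrelated tree decompositions, so there is no common decomposition on which to run a dynamic program. A recursion that joins subpaths cannot afford to remember which subsets they have used, and it may assign two different scenarios to one subset.

For nonoverlapping marginals we avoid this difficulty by counting instead of maximizing. We make the subsets independent and expand a generating function of the path length in joint cumulants. This expansion does not require different factors to belong to different subsets, so nothing needs to be remembered. Its terms are signed, however, and must each be counted exactly once. We achieve this by choosing a canonical decomposition for every term.

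The closest earlier condition that we know concerns paths avoiding forbidden pairs. That problem is NP-hard in acyclic graphs (Gabow et al. 1976). It is tractable when the whole graph together with its pairs has bounded treewidth (Bodlaender et al. 2013). Kolman and Pangrác (2009) solved it when no single path contains two crossing pairs; see also Kováč (2013). Theirs is a path-by-path condition of treewidth two, and §2.1 extends it, for disjoint pairs, to every fixed treewidth.

Several ingredients come from elsewhere. Removing distinctness constraints by inversion over partitions is standard in subgraph counting (Curticapean et al. 2017). Our canonical decompositions use the subset construction for tree automata (Thatcher and Wright 1968), in the spirit of Bojańczyk and Pilipczuk (2016). The recursion in §3 follows the parsing idea of Lautemann (1990).

### 1.1. Problem Description

The network has $N$ arcs, each lying on an $s$–$t$ path. The random vector $\tilde{\mathbf c}$ has one coordinate for each arc. It may also have auxiliary coordinates, such as weather conditions, that do not enter $Z$. The coordinates are covered by subsets $\mathcal N_1,\dots,\mathcal N_R$ with prescribed marginals $P_1,\dots,P_R$. Let $\mathcal P$ be the set of joint distributions with these marginals, and define

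$$Z^*=\max_{P\in\mathcal P}\ \mathbb E_P[Z(\tilde{\mathbf c})].\tag{1}$$

**Assumption.** *Each $P_r$ is given as a list of rational scenarios $\mathbf c_{rj}$, $j=1,\dots,K_r$, with rational probabilities $p_{rj}>0$. All durations are nonnegative.*

An instance also specifies a *dependence graph* $T$ on $\{1,\dots,R\}$, in which the subsets containing any given coordinate induce a connected subgraph. For a partition, $T$ may be taken to have no edges. Each arc is assigned a *home* among the subsets that contain it. We write $L$ for the length of the input.

Cut an $s$–$t$ path into maximal runs of arcs with the same home. These runs are its *visits*, and their homes $(r_1,\dots,r_n)$ form its *itinerary*. Its *pattern* is the pair consisting of $T$ and the itinerary. The *pattern graph* is obtained from $T$ by adding one vertex for each visit $i$, an edge from visit $i$ to visit $i+1$, and an edge from visit $i$ to $r_i$. The *width* of the instance is

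$$w=\max_{\mathbf x\in\mathscr X}\ \operatorname{tw}(\text{pattern graph of }\mathbf x).\tag{2}$$

Here $\operatorname{tw}$ denotes treewidth. A tree decomposition places the vertices in bags on a tree, so that every edge lies in a bag and the bags containing any vertex form a subtree. Treewidth is the least possible maximum bag size, minus one.

For example, consider a partition and let $T$ have no edges. The incoming-arc partition has width one in every network. If each path makes at most $\rho$ returns to subsets it has already visited, the width is at most $\rho+1$. If each path visits each subset at most twice and no itinerary contains a subsequence $r,r',r,r'$ with $r\ne r'$, the width is at most two.

Our main results are as follows. An FPTAS computes a $(1+\varepsilon)$-approximation in time polynomial in $L$ and $1/\varepsilon$.

(a) In §2, we give an FPTAS for $Z^*$ when the subsets form a partition, the width is bounded, and each path visits each subset a bounded number of times. The sizes of the subsets and the lengths of the visits are unrestricted.

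(b) In §3, we compute $Z^*$ exactly in polynomial time for overlapping marginals when $T$ is connected and both its degree and the width are bounded.

(c) In §4, we show that, unless FPT = W[1], every recursively enumerable class of patterns with $T$ a forest and unbounded treewidth is intractable. This gives complete classifications for partitions with boundedly many visits and for dependence trees of bounded degree.

## 2. A Cumulant Formulation

**Theorem 1.** *Suppose that the subsets form a partition, $T$ has no edges, the width is $w$, and each path visits each subset at most $b$ times. For rational $0<\varepsilon\le1$, a number $\hat Z$ and a distribution $\bar P\in\mathcal P$ satisfying*

$$\mathbb E_{\bar P}[Z(\tilde{\mathbf c})]\le Z^*\le\hat Z\le(1+\varepsilon)\,\mathbb E_{\bar P}[Z(\tilde{\mathbf c})]$$

*can be computed deterministically in time $2^{2^{O(bw)}}L^{O(bw)}\varepsilon^{-O(1)}$. The algorithm need not be given $b$ or $w$.*

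We begin with the summation result on which the theorem rests. For a partition $\pi$ of $\{1,\dots,n\}$, let $H(\pi)$ be the graph in which two positions are adjacent if they are consecutive or lie in the same class. Let $W$ be a finite set of *states*, and let $\kappa$ assign a rational number to each tuple of ordered pairs of states. Define

$$\operatorname{val}(\pi;a_0,a_n)=\sum_{a_1,\dots,a_{n-1}\in W}\ \prod_{B\in\pi}\kappa\big((a_{i-1},a_i)_{i\in B}\big).\tag{3}$$

For a single partition of bounded treewidth, (3) is easy to evaluate. The next proposition sums it over all such partitions.

**Proposition 1.** *For each $q\ge1$ there is a family $\mathscr R_q$ of partitions, depending only on $q$, with the following properties.*

(i) *If $\operatorname{tw}H(\pi)\le q$, then $\pi\in\mathscr R_q$.*

(ii) *If $\pi\in\mathscr R_q$, then its classes have at most $q+1$ elements and $\operatorname{tw}H(\pi)<36(q+1)$.*

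(iii) *Given $\kappa$ on tuples of length at most $q+1$, the sums of (3) over the partitions of $\{1,\dots,n\}$ in $\mathscr R_q$ can be computed, for all $n\le N$ and all $a_0,a_n$, with $2^{2^{O(q)}}N^2|W|^{O(q)}$ arithmetic operations.*

**Proof.** Put $d=9(q+1)$.

*Step 1.* **Define the family.** A *piece* is a list of between one and $d$ nonempty *rows* of positions, together with a partition of all its positions into classes of size at most $q+1$. Positions are ordered row by row, and pieces that differ only in the names of their positions are identified. A partition of $\{1,\dots,n\}$ with classes of this size is a piece with one row.

A *coloring* gives each class the color 1 or 2. A *run* is a maximal monochromatic segment of a row. The *trace* of a coloring lists, for each row, the word formed by the colors of its runs. A *split* is a coloring in which each color has between one and $d$ runs.

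A split of $X$ with trace $\tau$ produces two pieces $X_1,X_2$, whose rows are the runs of the respective colors. Conversely, $(\tau,X_1,X_2)$ determines both $X$ and the split: replace the successive letters $i$ of $\tau$ by the successive rows of $X_i$. This construction applies to any two pieces with the appropriate numbers of rows. We write $X=\tau(X_1,X_2)$.

Order colorings lexicographically, as words indexed by the positions. Call a piece *reducible* if it has just one class, or if it has a split and its least split produces two reducible pieces. Let $\mathscr R_q$ consist of the reducible pieces with one row.

*Step 2.* **Prove (i).** Let $\operatorname{tw}H(\pi)\le q$. Classes are cliques, so they have at most $q+1$ elements. Consider a union $X$ of classes that consists of $\ell\le d$ maximal intervals, and view these intervals as rows. Every split of $X$ produces two smaller pieces of the same kind. By induction, it suffices to show that $X$ has a split whenever it has at least two classes.

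If $\ell\le8(q+1)$, give color 1 to one class and color 2 to the rest. Each color then has at most $\ell+q+1\le d$ runs.

Suppose that $\ell>8(q+1)$, and let $M$ be the set of first positions of the rows. By the separator lemma of Robertson and Seymour (1986), the vertices of $H(\pi)$ can be partitioned into $A_1,S,A_2$ so that $|S|\le q+1$, no edge joins $A_1$ to $A_2$, and $|A_i\cap M|\le2\ell/3$ for $i=1,2$. Give color 1 to the classes of $X$ that meet $A_1$, and color 2 to the others. Because classes are cliques, positions of color $i$ lie in $A_i\cup S$.

Let $h$ be the first position of a run of color $i$. If $h\in M$, then $h\in(A_i\cap M)\cup S$. Otherwise $h-1$ has the other color, so $h$ or $h-1$ lies in $S$. Each color therefore has at most

$$2\ell/3+2(q+1)\le8(q+1)$$

runs. There are at least $\ell>8(q+1)$ runs in total, so both colors occur and the coloring is a split.

*Step 3.* **Prove (ii).** Take the binary tree of successive least splits of $\pi$. The bag of a leaf is its class. The bag of an internal node consists of the first and last positions of the runs of its split, and has at most $4d$ elements.

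A position at an end of a row remains at an end of a row in every descendant piece containing it. Hence the bags containing it form a path upward from its leaf. An edge within a class lies in a leaf bag. Any other edge joins consecutive positions and lies in the bag of the node that separates them. Thus $\operatorname{tw}H(\pi)<4d$.

*Step 4.* **Recognize the least split from finite information.** A *change* of a coloring is a pair of adjacent positions in one row with different colors. Let the *profile* $\sigma(X)$ be the set of traces of all colorings of $X$ with at most $2d$ changes. Such a trace has at most $3d$ letters, so there are $2^{2^{O(d)}}$ possible profiles.

Let $X=\tau(X_1,X_2)$, and let $\chi$ be the associated split. We claim that $(\tau,\sigma(X_1),\sigma(X_2))$ determines both $\sigma(X)$ and whether $\chi$ is the least split of $X$.

No class meets both $X_1$ and $X_2$, so a coloring $\chi'$ of $X$ is an arbitrary pair of colorings of $X_1$ and $X_2$. If $\chi'$ has at most $2d$ changes, so do both restrictions. The trace of $\chi'$ is obtained by replacing each letter of $\tau$ by the word of the corresponding row of $X_1$ or $X_2$, and then merging equal adjacent letters within each row. This determines $\sigma(X)$.

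Every split has at most $2d$ changes, and its trace shows that it is a split. Moreover, $\chi'$ precedes $\chi$ exactly when the first run of $\chi$ on which they differ has color 2. That run corresponds to the first letter of $\tau$ that is replaced by a word other than the letter itself. The existence of a smaller split can therefore be tested by running through $\sigma(X_1)\times\sigma(X_2)$. This proves the claim.

Let $\mathscr T(\sigma)$ be the set of triples $(\tau,\sigma_1,\sigma_2)$ that yield the profile $\sigma$ and for which this test finds no smaller split.

*Step 5.* **Prove (iii).** Extend (3) to pieces. A vector $\mathbf a$ fixes the states before and after each row, and $\operatorname{val}(X;\mathbf a)$ sums the same product over the states between adjacent positions in a row. Then

$$\operatorname{val}(\tau(X_1,X_2);\mathbf a)=\sum_{\mathbf g}\operatorname{val}(X_1;\mathbf a_1)\operatorname{val}(X_2;\mathbf a_2),$$

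where $\mathbf g$ lists the states at the changes of $\tau$, and $\mathbf a_1,\mathbf a_2$ are read off from $(\tau,\mathbf a,\mathbf g)$.

Let $F_m(\sigma;\mathbf a)$ be the sum of $\operatorname{val}(X;\mathbf a)$ over the reducible pieces with $m$ positions and profile $\sigma$. Let $F_m^0$ be the contribution of the pieces with one class. It vanishes for $m>q+1$ and is otherwise found by enumeration. Every other reducible piece has exactly one least split, so Step 4 gives

$$F_m(\sigma;\mathbf a)=F^0_m(\sigma;\mathbf a)+\sum_{(\tau,\sigma_1,\sigma_2)\in\mathscr T(\sigma)}\ \sum_{h=1}^{m-1}\ \sum_{\mathbf g}F_h(\sigma_1;\mathbf a_1)\,F_{m-h}(\sigma_2;\mathbf a_2).\tag{4}$$

Together, $\mathbf a$ and $\mathbf g$ contain at most $3d$ states. Evaluating (4) for $m=1,\dots,N$ and summing over the profiles with one row proves (iii). □

We next apply Proposition 1 to the separation problem. For a tuple $\mathbf k=(k_1,\dots,k_R)$ of scenario indices, let $\mathbf c(\mathbf k)$ be the resulting vector of durations. Given prices $u_{rj}$, write $u(\mathbf k)=\sum_ru_{rk_r}$.

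**Proposition 2.** *Let the network and partition satisfy the hypotheses of Theorem 1. Suppose that each subset has a nonempty list of scenarios, with all durations and prices in $[0,C]$. For $0<\eta\le C$, a tuple that maximizes $Z(\mathbf c(\mathbf k))-u(\mathbf k)$ to within $\eta$ can be found in time $2^{2^{O(bw)}}L^{O(bw)}$ times a polynomial in $C/\eta$ and the length of the data.*

**Proof.**

*Step 1.* **Reduce to an expectation.** Round durations and prices down to multiples of $\eta/(2N+2R)$. Every value $\mathbf c(\mathbf k)'\mathbf x-u(\mathbf k)$ changes by at most $\eta/2$. After rescaling, it suffices to solve the problem exactly for integer data bounded by $2(N+R)C/\eta$.

Choose an integer $z$ of polynomial length that exceeds the number of pairs $(\mathbf k,\mathbf x)$, and put

$$\Psi=\sum_{\mathbf k}\sum_{\mathbf x\in\mathscr X}z^{\mathbf c(\mathbf k)'\mathbf x-u(\mathbf k)}.$$

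The optimal value is $\lfloor\log_z\Psi\rfloor$. An optimal tuple is found by restricting the lists, one at a time, to a single scenario that preserves this value. It therefore suffices to compute $\Psi$.

Let $M_r=\sum_jz^{-u_{rj}}$, and let the subsets choose their scenarios *independently*, with probabilities $z^{-u_{rj}}/M_r$. Then

$$\Psi=\Big(\prod_rM_r\Big)\,\mathbb E\Big[\sum_{\mathbf x\in\mathscr X}z^{\tilde{\mathbf c}'\mathbf x}\Big].\tag{5}$$

*Step 2.* **Expand in cumulants.** Let $W$ consist of the pairs $(v,r)$, where $v$ is a node and $r\in\{0,\dots,R\}$. For $a=(v,r)$ and $a'=(v',r')$ with $r'\notin\{0,r\}$, let $Y(a,a')$ be the sum of $z^{\text{length}}$ over all nonempty $v$–$v'$ paths whose arcs lie in $\mathcal N_{r'}$. In all other cases let $Y(a,a')=0$. This random variable depends only on the scenario of subset $r'$. Its values are computed by the usual recursion on an acyclic graph.

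Every path decomposes uniquely into visits. Hence

$$\sum_{\mathbf x\in\mathscr X}z^{\tilde{\mathbf c}'\mathbf x}=\sum_{n=1}^N\ \sum_{a_1,\dots,a_n}\ \prod_{i=1}^nY(a_{i-1},a_i),$$

where $a_0=(s,0)$ and $a_n$ ranges over the states at node $t$.

The joint cumulant of random variables $(Y_i)_{i\in B}$ is

$$\operatorname{cum}(Y_i:i\in B)=\sum_{\pi\text{ partition of }B}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}\mathbb E\Big[\prod_{i\in A}Y_i\Big].$$

We use two standard facts (Speed 1983). First, $\mathbb E[Y_1\cdots Y_n]$ is the sum, over all partitions of $\{1,\dots,n\}$, of the product of the cumulants of the classes. Second, a cumulant vanishes if one of its arguments is zero, or if its arguments form two nonempty independent families. Take $\kappa$ in (3) to be the joint cumulant of the corresponding variables $Y$. The first fact gives

$$\mathbb E\Big[\sum_{\mathbf x\in\mathscr X}z^{\tilde{\mathbf c}'\mathbf x}\Big]=\sum_{n=1}^N\sum_{a_n}\sum_{\pi}\operatorname{val}(\pi;a_0,a_n).\tag{6}$$

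*Step 3.* **Restrict the sum.** Call $\pi$ *relevant* if some $s$–$t$ path has an itinerary $(r_1,\dots,r_n)$ that is constant on each class of $\pi$. By the second fact, only relevant partitions contribute to (6).

For a relevant $\pi$, take an optimal tree decomposition of the pattern graph of such a path. In every bag, replace each subset by all of its visits. Because a visit is adjacent to its home, the bags containing it remain connected. The result is a tree decomposition of $H(\pi)$, so

$$\operatorname{tw}H(\pi)\le q_0:=b(w+1)-1.$$

Thus $\mathscr R_{q_0}$ contains all relevant partitions, and Proposition 1(iii) evaluates (6).

The cumulants have a common denominator of polynomial length. Each entry in (4) is a sum of at most exponentially many products of at most $N$ cumulants. All numbers therefore have length polynomial in $C/\eta$ and the length of the data.

*Step 4.* **Find a valid parameter.** Any $q$ for which $\mathscr R_q$ contains all relevant partitions can replace $q_0$. To find one, use a second function $\kappa$. It equals one if none of the corresponding variables $Y$ is zero and all are associated with the same subset, and it equals zero otherwise. Let $\Sigma_q$ be the right side of (6) for this function, restricted to $\mathscr R_q$. A partition contributes a positive amount if it is relevant, and zero otherwise.

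For $q=1,2,\dots$, put $q'=36(q+1)$ and stop when $\Sigma_q=\Sigma_{q'}$. This happens by $q=q_0$. Parts (i) and (ii) of Proposition 1 give $\mathscr R_q\subseteq\mathscr R_{q'}$. Hence, on stopping, $\mathscr R_{q'}\setminus\mathscr R_q$ contains no relevant partition.

Suppose that some relevant partition lies outside $\mathscr R_q$, and choose a finest such $\pi$. It is not the partition into singletons, whose graph is a path. Detaching one position from a nonsingleton class gives a finer relevant partition $\pi'$, which lies in $\mathscr R_q$. The graphs $H(\pi)$ and $H(\pi')$ differ only in edges at that position, so

$$\operatorname{tw}H(\pi)\le\operatorname{tw}H(\pi')+1\le q'.$$

Then $\pi\in\mathscr R_{q'}\setminus\mathscr R_q$, a contradiction. □

It remains to turn this additive guarantee into a relative one. This needs care, because rare scenarios may have durations exponentially larger than $Z^*$.

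**Proof of Theorem 1.** Put $\delta=\varepsilon/3$.

*Step 1.* **Write a packing program.** Give each subset an extra scenario $j=0$, with zero durations and price $u_{r0}=0$. Consider

$$\max_{\lambda\ge0}\Big\{\sum_{\mathbf k}Z(\mathbf c(\mathbf k))\lambda_{\mathbf k}:\ \sum_{\mathbf k}\lambda_{\mathbf k}\le1,\ \sum_{\mathbf k:k_r=j}\lambda_{\mathbf k}\le p_{rj}\ \text{ for all }r\text{ and }j\ge1\Big\}.\tag{7}$$

Every distribution in $\mathcal P$ is feasible. Conversely, given a feasible $\lambda$, put the missing mass on the zero tuple. For each $r$ in turn, reassign the mass with $k_r=0$ greedily to the scenarios whose probabilities are not yet exhausted. This adds at most $K_r$ atoms and does not decrease any duration. The result lies in $\mathcal P$, so (7) has value $Z^*$. By duality,

$$Z^*=\min_{u\ge0}\Big\{u_0+\sum_{r}\sum_{j\ge1}p_{rj}u_{rj}:\ u_0+u(\mathbf k)\ge\mathbf c(\mathbf k)'\mathbf x\ \text{ for all }\mathbf k,\mathbf x\Big\}.\tag{8}$$

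*Step 2.* **Separate approximately.** Given $u\ge0$, do the following for every positive duration $m$ in the input. Replace all durations larger than $m$ by zero, and delete all scenarios priced above $Nm$. Apply Proposition 2 with $C=Nm$ and $\eta=\delta m/2$. Test the resulting tuple, with its original durations and a longest path, against (8). If no violation is found for any $m$, *accept* $u$.

We claim that if $u$ is accepted, then $(1+\delta)u$ is feasible. Otherwise, some $(\mathbf k,\mathbf x)$ satisfies $\mathbf c(\mathbf k)'\mathbf x>(1+\delta)(u_0+u(\mathbf k))$. Let $m$ be the largest duration on $\mathbf x$ under $\mathbf k$, so that $0<m\le\mathbf c(\mathbf k)'\mathbf x\le Nm$. For this $m$, the scenarios of $\mathbf k$ are retained and the length of $\mathbf x$ is unchanged. Moreover,

$$\mathbf c(\mathbf k)'\mathbf x-u_0-u(\mathbf k)>\frac{\delta}{1+\delta}\,\mathbf c(\mathbf k)'\mathbf x\ge\eta.$$

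The returned tuple therefore violates (8) with the modified durations, and hence with the original ones. This proves the claim.

*Step 3.* **Apply the ellipsoid method.** We use approximate separation as in Karmarkar and Karp (1982). For a threshold $\theta$, add to (8) the constraint that the objective is at most $\theta$. Run the feasibility algorithm of Grötschel et al. (1988), checking this constraint and nonnegativity directly and the other constraints by Step 2.

If a point is accepted, then $Z^*\le(1+\delta)\theta$. Otherwise, the polynomially many inequalities generated are already inconsistent. In that case (7), restricted to the generated tuples, has value greater than $\theta$.

Let $\mu$ be the largest mean duration of an arc. Then $\mu\le Z^*\le N\mu$, and we may assume $\mu>0$. The threshold $\mu/2$ is rejected and $N\mu$ is accepted. Bisection gives a rejected $\theta_-$ and an accepted $\theta_+\le(1+\delta)\theta_-$. Solve the restricted program for $\theta_-$, complete its solution to $\bar P$ as in Step 1, and set $\hat Z=(1+\delta)\theta_+$. Because $(1+\delta)^2\le1+\varepsilon$, the theorem follows. □

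### 2.1. Application to Paths with Forbidden Pairs

**Corollary 1.** *Fix $q\ge1$, and consider a directed acyclic graph with a collection of disjoint forbidden pairs of arcs. For each $s$–$t$ path, form the graph on its arcs in which two arcs are adjacent if they are consecutive or paired. If all these graphs have treewidth at most $q$, the $s$–$t$ paths containing no forbidden pair can be counted exactly in polynomial time.*

**Proof.** Let the states be the arcs and a start symbol. Set $\kappa((a,a'))=1$ if $a'$ can follow $a$. Set $\kappa((a_1,a_1'),(a_2,a_2'))=-1$ if both transitions are possible and $\{a_1',a_2'\}$ is forbidden. Let all other values be zero. Summed over all partitions, a path containing $h$ forbidden pairs contributes $(1-1)^h$, which is one for $h=0$ and zero otherwise. All contributing partitions have treewidth at most $q$, so Proposition 1 applies. □

## 3. A Formulation for Overlapping Marginals

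When $T$ is connected and has bounded degree, the subsets on one side of a small separator have a short description. A recursion can then remember them, and no cancellation is needed.

**Theorem 2.** *Suppose that $T$ is connected with maximum degree at most $\Delta$, and that an upper bound $w$ on the width is given. In time $2^{O(\Delta w)}L^{O(w)}$, one can decide whether $\mathcal P$ is nonempty and, if so, compute $Z^*$ and a distribution attaining it.*

**Proof.** Call a tuple $\mathbf k$ *consistent* if the scenarios at the ends of each edge of $T$ agree on their common coordinates. By the definition of $T$, the tuple then defines a single vector $\mathbf c(\mathbf k)$. Problem (1) is a linear program in the probabilities of the consistent tuples. Its dual, with $u$ unrestricted in sign, is

$$\min\Big\{\sum_{r,j}p_{rj}u_{rj}:\ u(\mathbf k)\ge\mathbf c(\mathbf k)'\mathbf x\ \text{ for all consistent }\mathbf k\text{ and all }\mathbf x\in\mathscr X\Big\}.\tag{9}$$

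The dual is feasible, and it is unbounded exactly when $\mathcal P$ is empty. The equivalence of separation and optimization also recovers a primal solution (Grötschel et al. 1988). It therefore suffices to maximize $\mathbf c(\mathbf k)'\mathbf x-u(\mathbf k)$ exactly.

*Step 1.* **Define the subproblems.** An *item* $(U,S,\mathbf k_S,\mathscr A)$ consists of:

- disjoint sets $U,S\subseteq\{1,\dots,R\}$ such that $|S|\le w+1$ and every neighbor of $U$ in $T$ lies in $U\cup S$;
- scenarios $\mathbf k_S$ for the subsets in $S$;
- a multiset $\mathscr A$ of at most $3w+5$ ordered pairs of network nodes.

The set $U$ is a union of components of $T-S$, of which there are at most $\Delta(w+1)+1$. Hence there are $2^{O(\Delta w)}L^{O(w)}$ items.

A *realization* chooses scenarios for $U$ so that, together with $\mathbf k_S$, they agree along every edge of $T$ that meets $U$. For each pair in $\mathscr A$, it also chooses a directed path joining that pair whose arcs have homes in $U\cup S$. Its value is the total length of these paths minus $\sum_{r\in U}u_{rk_r}$, where each duration is read from the scenario of the arc's home. We seek the best realization of the *final item*, which has $U=\{1,\dots,R\}$, $S=\varnothing$ and $\mathscr A=\{(s,t)\}$.

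*Step 2.* **Give the recursion.** Start from the empty item, with value zero. Allow the following operations whenever the result is an item.

1. Add a subset outside $U\cup S$ to $S$, with any scenario.
2. Move $r$ from $S$ to $U$ and subtract $u_{rk_r}$, provided that its scenario agrees with those of its neighbors in $S$.
3. Combine two items with the same $S$ and $\mathbf k_S$ and disjoint sets $U$. Unite these sets, and add the multisets and the values.
4. For some $r\in S$, add a pair $(v,v')$ and the length of a longest $v$–$v'$ path whose arcs all have home $r$, if there is one.
5. Replace two pairs $(v,v')$ and $(v',v'')$ by $(v,v'')$.

Each operation takes realizations to a realization with the stated value. In operation 3 this uses the fact that no edge of $T$ joins the two sets $U$. Thus every derived value of the final item is attained by a consistent tuple and a path.

*Step 3.* **Derive the optimum.** Let $(\mathbf k,\mathbf x)$ be optimal. The pattern graph of $\mathbf x$ has a rooted tree decomposition of width at most $w$ and polynomial size, with empty bags at the root and leaves. We may assume that each internal node introduces one vertex, forgets one vertex, or joins two equal bags (Kloks 1994). Assign every visit to one node whose bag contains both the visit and its home.

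At a node $\nu$, let $S$ be the set of subsets in its bag, and let $U$ be the set of subsets that occur below $\nu$ but not in its bag. Take the scenarios from $\mathbf k$. Let $I$ be the set of visits assigned at or below $\nu$. If $i\in I$ and the next visit $i+1$ is not in $I$, then one of the two is in the bag. Each bag element accounts for at most one such $i$, so $I$ has at most $w+2$ maximal intervals. Let $\mathscr A$ list the end nodes of the corresponding subpaths of $\mathbf x$.

The separation property of tree decompositions shows that this is an item. To obtain it from the items of the children of $\nu$, first apply operation 1, 2 or 3 if the node introduces a subset, forgets a subset, or is a join. Then apply operation 4 to the at most $w+1$ visits assigned to $\nu$, and concatenate by operation 5. At most $2(w+2)+w+1=3w+5$ pairs are present at any time.

The root therefore yields the final item, with value at least $\mathbf c(\mathbf k)'\mathbf x-u(\mathbf k)$, by a derivation of polynomial depth. Computing the best value of every item, one depth at a time, solves the separation problem. If the final item is not derived, there is no consistent tuple. □

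Theorem 2 also applies to a partition whenever a connected graph $T$ of bounded degree that keeps the width bounded is supplied. Theorem 1 needs no such graph.

### 3.1. Application to Project Crashing

In the robust crashing model of Doan and Natarajan (2012), activity $e$ can be shortened by $y_e\in[0,\bar y_e]$ at unit cost $f_e\ge0$. Assume that $\bar y_e$ does not exceed the smallest duration of $e$. The problem is

$$\min_{0\le\mathbf y\le\bar{\mathbf y}}\Big(\mathbf f'\mathbf y+\max_{P\in\mathcal P}\mathbb E_P[Z(\tilde{\mathbf c}-\mathbf y)]\Big).\tag{10}$$

**Corollary 2.** *For fixed $b$ and $w$, problem (10) has an FPTAS under the hypotheses of Theorem 1. For fixed $\Delta$ and $w$ and consistent marginals, it is solvable in polynomial time under the hypotheses of Theorem 2.*

**Proof.** Subtract $\mathbf y$ from the durations of the original scenarios in (8) or (9), and add $\mathbf f'\mathbf y$ to the objective. The resulting program is linear in $(\mathbf y,u)$, and the same separation routines apply at each $\mathbf y$. This proves the second statement.

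For the first, acceptance of $(\mathbf y,u)$ implies that $(\mathbf y,(1+\delta)u)$ is feasible, at no more than $1+\delta$ times the cost. The optimum is zero or a positive rational of polynomial length. Test the threshold zero, and then bisect as before. □

## 4. A Converse for Unbounded Treewidth

Let $\mathscr C$ be a class of patterns. An instance *follows* $\mathscr C$ if its marginals are consistent and the pattern of every $s$–$t$ path belongs to $\mathscr C$, up to renaming the subsets.

We use two results on binary constraint satisfaction. An instance of that problem has a graph $G$, a finite domain, and a set of allowed pairs for each edge. One must assign values to the vertices so that every edge receives an allowed pair. Restrict $G$ to any recursively enumerable class of unbounded treewidth, let $m$ be the input length, and let $f$ be any computable function.

- Unless FPT = W[1], the problem cannot be solved in time $f(G)m^{O(1)}$ (Grohe et al. 2001, Grohe 2007).
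- Under the exponential time hypothesis, it cannot be solved in time $f(G)m^{o(\operatorname{tw}G/\log\operatorname{tw}G)}$ (Marx 2010).

**Theorem 3.** *Let $\mathscr C$ be a recursively enumerable class of patterns whose dependence graphs are forests and whose pattern graphs have unbounded treewidth. Unless FPT = W[1], there is no FPTAS for $Z^*$ on the instances that follow $\mathscr C$. Under the exponential time hypothesis, there is no $(1+\varepsilon)$-approximation for these instances with running time $f(w)(L/\varepsilon)^{o(w/\log w)}$ for any computable $f$.*

**Proof.** Take a constraint satisfaction instance with domain $\{1,\dots,D\}$ whose graph $G$ is the graph of a pattern in $\mathscr C$. By enumerating $\mathscr C$, find such a pattern, with forest $T$ and itinerary $(r_1,\dots,r_n)$. The time needed depends only on $G$.

*Step 1.* **Construct the marginals.** Root each tree of $T$. For each $r$, create an auxiliary coordinate $\xi_r\in\{1,\dots,D\}$ that belongs to subset $r$ and to its children. Call $\boldsymbol\xi$ *admissible* if it satisfies the constraints on the edges of $T$. If no admissible assignment exists, the instance is unsatisfiable and we stop.

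The scenarios of $r$ are indexed by the values of $(\xi_r,\xi_{\text{parent}(r)})$, or of $\xi_r$ for a root, that occur in admissible assignments. Dynamic programming on the forest finds these scenarios and one admissible assignment extending each. Let $K$ be the total number of scenarios. Prescribe the marginals of the uniform distribution on this list of $K$ assignments. They are consistent, and each scenario has probability at least $1/K$.

*Step 2.* **Construct the network.** Create nodes $(i,a)$ for $1\le i\le n$ and $1\le a\le D$. Join $s$ to all nodes of layer 1, join consecutive layers completely, and join layer $n$ to $t$.

An arc entering $(i,a)$ belongs only to subset $r_i$. It has duration one if $(a,\xi_{r_i})$ is allowed on the edge between visit $i$ and $r_i$ and, when the arc leaves $(i-1,a')$, the pair $(a',a)$ is allowed between visits $i-1$ and $i$. Otherwise it has duration zero. Arcs entering $t$ belong to subset $r_n$ and have duration zero.

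Finally, add a separate $s$–$t$ path of $n$ arcs, belonging to $r_1,\dots,r_n$ in order, with fixed durations $1,\dots,1,0$. Every path now has the prescribed itinerary. For admissible $\boldsymbol\xi$, the project duration is $n$ if $\boldsymbol\xi$ extends to a solution of the constraint instance, and $n-1$ otherwise.

*Step 3.* **Establish a gap.** If there is no solution, then $Z^*=n-1$. Otherwise, let $\boldsymbol\xi^*$ extend to a solution. From each marginal remove mass $1/K$ at the scenario determined by $\boldsymbol\xi^*$. The remaining measures are nonnegative, have total mass $1-1/K$, and agree on the overlaps along the edges of $T$.

Because $T$ is a forest, they are the marginals of a common measure: choose the roots independently, and then choose each child conditionally on its parent. Adding back an atom of mass $1/K$ at $\boldsymbol\xi^*$ shows that

$$Z^*\ge n-1+1/K.$$

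An approximation with $\varepsilon=1/(3nK)$ distinguishes the two cases. The construction has polynomial size and width $\operatorname{tw}G$, so both statements follow. □

Combining the three theorems gives the classification.

**Corollary 3.** *Assume FPT $\ne$ W[1]. Let $\mathscr C$ be a recursively enumerable class of patterns, and consider the instances that follow it.*

(i) *Suppose that the dependence graphs have no edges and that the number of visits to a subset is bounded over $\mathscr C$. Then $Z^*$ has an FPTAS if and only if the pattern graphs have bounded treewidth.*

(ii) *Suppose that the dependence graphs are trees of bounded degree. If the pattern graphs have bounded treewidth, $Z^*$ is computable exactly in polynomial time. Otherwise, it has no FPTAS.*

## 5. Conclusion

For partitions with boundedly many visits, and for overlapping marginals on trees of bounded degree, the treewidth seen by a single path determines which classes of visiting patterns are tractable, assuming FPT $\ne$ W[1]. For fixed $b$ or $\Delta$, the exponent $O(w)$ in our algorithms is optimal up to a factor of $\log w$ under the exponential time hypothesis. The constants are large, and the algorithms are not intended for direct implementation.

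Two questions remain open. Theorem 1 is an approximation scheme because its generating function has length proportional to the magnitude of the rounded data; we do not know whether $Z^*$ can be computed exactly in polynomial time under the same hypotheses. We also do not know whether bounded width suffices when a path may visit a subset arbitrarily often or, more generally, when $T$ is an arbitrary forest.

## References

Altschuler, J. M., E. Boix-Adserà. 2023. Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Math. Programming* **199** 1107–1178.

Bodlaender, H. L., B. M. P. Jansen, S. Kratsch. 2013. Kernel bounds for path and cycle problems. *Theoret. Comput. Sci.* **511** 117–136.

Bojańczyk, M., M. Pilipczuk. 2016. Definability equals recognizability for graphs of bounded treewidth. *Proc. 31st ACM/IEEE Sympos. Logic Comput. Sci.* 407–416.

Curticapean, R., H. Dell, D. Marx. 2017. Homomorphisms are a good basis for counting small subgraphs. *Proc. 49th ACM Sympos. Theory Comput.* 210–223.

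Doan, X. V., X. Li, K. Natarajan. 2015. Robustness to dependency in portfolio optimization using overlapping marginals. *Oper. Res.* **63**(6) 1468–1488.

Doan, X. V., K. Natarajan. 2012. On the complexity of nonoverlapping multivariate marginal bounds for probabilistic combinatorial optimization problems. *Oper. Res.* **60**(1) 138–149.

Gabow, H. N., S. N. Maheshwari, L. J. Osterweil. 1976. On two problems in the generation of program test paths. *IEEE Trans. Software Engrg.* **2**(3) 227–231.

Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* **54**(1) Article 1.

Grohe, M., T. Schwentick, L. Segoufin. 2001. When is the evaluation of conjunctive queries tractable? *Proc. 33rd ACM Sympos. Theory Comput.* 657–666.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

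Karmarkar, N., R. M. Karp. 1982. An efficient approximation scheme for the one-dimensional bin-packing problem. *Proc. 23rd IEEE Sympos. Foundations Comput. Sci.* 312–320.

Kloks, T. 1994. *Treewidth: Computations and Approximations*. Lecture Notes in Computer Science, Vol. 842. Springer, Berlin.

Kolman, P., O. Pangrác. 2009. On the complexity of paths avoiding forbidden pairs. *Discrete Appl. Math.* **157**(13) 2871–2876.

Kováč, J. 2013. Complexity of the path avoiding forbidden pairs problem revisited. *Discrete Appl. Math.* **161** 1506–1512.

Lautemann, C. 1990. The complexity of graph languages generated by hyperedge replacement. *Acta Informatica* **27**(5) 399–421.

Marx, D. 2010. Can you beat treewidth? *Theory Comput.* **6** 85–112.

Meilijson, I., A. Nadas. 1979. Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* **16**(3) 671–677.

Padmanabhan, D., K. Natarajan, K. Murthy. 2021. Exploiting partial correlations in distributionally robust optimization. *Math. Programming* **186** 209–255.

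Robertson, N., P. D. Seymour. 1986. Graph minors. II. Algorithmic aspects of tree-width. *J. Algorithms* **7**(3) 309–322.

Speed, T. P. 1983. Cumulants and partition lattices. *Austral. J. Statist.* **25**(2) 378–388.

Thatcher, J. W., J. B. Wright. 1968. Generalized finite automata theory with an application to a decision problem of second-order logic. *Math. Systems Theory* **2**(1) 57–81.
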